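\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Lindner--Rothe Bound on the\\
Degree of Guaranteed Envy-Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of guaranteed envy-freeness (DGEF) of a proportional
cake-cutting protocol counts, in the worst case, the ordered pairs of
players in which the first does not envy the second. Lindner and Rothe
gave a finite bounded proportional protocol for $n\geq 3$ players that
guarantees $\lceil n^2/2\rceil+1$ such pairs, and ten when $n=4$.

We prove that the bound $n(n+1)/2$, which implies theirs, is reached by
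a simpler protocol: classical leftmost-mark rounds, followed by the
Selfridge--Conway protocol for the last three players. The proof is a
self-contained induction with one paragraph for the base and one for the
step. The same method shows that the protocol of Lindner and Rothe has a
DGEF of exactly $\lfloor n^2/2\rfloor+2$, for positive valuations and
worst-case tie-breaking.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose that $n$ players with different tastes wish to share a divisible
good, traditionally called a cake. It has been known since the work of
Steinhaus, Banach, and Knaster~\cite{Ste48} that a bounded number of
questions suffices to give everyone a proportional share. It is much
harder to ensure that nobody prefers another player's portion. Selfridge
and Conway achieved this for three players (see~\cite{BT96,RW98}), but a
bounded envy-free protocol for every $n$ was found only in 2016, by Aziz
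and Mackenzie~\cite{AM16}. Such protocols have lately become
faster~\cite{YB26,Azi26} and easier to understand~\cite{Pso26}, though
they remain far more involved than the proportional ones.

Lindner and Rothe~\cite{LR09} proposed to measure the ground between the
two fairness notions by the \emph{degree of guaranteed envy-freeness}
(DGEF). Their main theorem provides, for each $n\geq3$, a finite bounded
proportional protocol that keeps at least $\lceil n^2/2\rceil+1$ of the
$n(n-1)$ ordered pairs of players free of envy, and ten of the twelve if
$n=4$. Their protocol serves two players per round. It therefore needs an
inner loop in case one player wins at both ends of the cake, a way of
reassembling what is left, and a distinction between even and odd~$n$.

The purpose of this paper is to show that all of this can be dropped.
Serving one player per round already guarantees $n(n+1)/2$ pairs. When
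$s$ players are present, the one who leaves is envied by none of the other
$s-1$. She also holds what she regards as an average share, so she cannot
envy all of them. The round thus secures $s$ pairs, and the total is
$6+4+5+\dots+n$, where the $6$ comes from the last three players.

The ingredients are not ours. The round is that of Banach and
Knaster~\cite{Ste48}, in the discrete form of the Dubins--Spanier
procedure~\cite{DS61}. Rescaling the shares in each round and finishing
with Selfridge--Conway are both done in~\cite{LR09}, and the closest
earlier count of envy is due to Brams, Jones, and Klamler~\cite{BJK11}.
What we contribute is the short derivation of the whole theorem from these
ingredients, and the exact DGEF of both protocols.

Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:main} presents the protocol; the proof of the main
theorem consists of Lemma~\ref{lem:three} and Theorem~\ref{thm:main} and
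uses nothing that comes later. Section~\ref{sec:exact} applies the method
to the original protocol and gives matching examples.
Section~\ref{sec:discussion} compares our proof with earlier ones, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries and Notation}
\label{sec:preliminaries}

The cake is $C=[0,1]$, and a \emph{piece} is a finite union of intervals.
Each player $p_i$, $1\leq i\leq n$, has a private valuation $v_i$ that
assigns nonnegative numbers to pieces and satisfies:
\begin{enumerate}
\item \emph{Normalization:} $v_i(C)=1$.
\item \emph{Additivity:} $v_i(A\cup B)=v_i(A)+v_i(B)$ for disjoint pieces
$A$ and~$B$.
\item \emph{Divisibility:} Points have value zero, and
$x\mapsto v_i([0,x])$ is continuous.
\end{enumerate}
We may thus ignore endpoints of intervals. A valuation is \emph{positive}
if every interval of positive length has positive value. This is assumed
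throughout~\cite{LR09}; we assume it only where we say so.

A protocol may ask a player to evaluate an interval, or to mark off an
interval of prescribed value from a given point~\cite{RW98}. It is
\emph{finite bounded} if the number of these queries is bounded by a
function of~$n$. Players answer truthfully unless stated otherwise.

\begin{definition}
A \emph{division} of a piece $X$ among $s$ players is a partition of $X$
into portions $C_i$, one for each player~$p_i$. It is \emph{proportional}
if $v_i(C_i)\geq v_i(X)/s$ for all~$i$. An ordered pair $(p_i,p_j)$ with
$i\neq j$ is an \emph{envy-free-relation} if $v_i(C_i)\geq v_i(C_j)$;
otherwise $p_i$ \emph{envies}~$p_j$. The division is \emph{envy-free} if
no player envies another.
\end{definition}

An envy-free division is proportional, since a best portion is worth at
least the average.

\begin{definition}[Lindner and Rothe~\cite{LR09}]
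The \emph{DGEF} of a proportional protocol for $n$ players is the least
number of envy-free-relations in a division of $C$ that it can produce.
The minimum is over all valuations and all ways of breaking the ties that
the protocol leaves open.
\end{definition}

\section{Guaranteeing Envy-Free-Relations One Player at a Time}
\label{sec:main}

\subsection{The Protocol for Three Players}

For $n=3$, the bound to be proved is six, which means full envy-freeness.
Every proof of the theorem must therefore supply a finite bounded
envy-free protocol for three players. Figure~\ref{fig:three} shows that of
Selfridge and Conway, and we include its classical proof.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{118mm}|}
\hline
\textbf{Input:} & An interval $X$ and three players, say $p_1,p_2,p_3$.\\
\textbf{Output:} & A division of $X$ among them.\\[1mm]
\textbf{Step 1.} & $p_1$ cuts $X$ into three intervals of equal value to
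her.\\
\textbf{Step 2.} & $p_2$ names them so that
$v_2(X_1)\geq v_2(X_2)\geq v_2(X_3)$, and cuts $X_1$ into intervals $Y$
and $R$ (possibly empty) with $v_2(Y)=v_2(X_2)$.\\
\textbf{Step 3.} & $p_3$ takes a favorite among $Y,X_2,X_3$. Then $p_2$
takes $Y$ if it is available, and $X_2$ otherwise. The last of the three
goes to~$p_1$.\\
\textbf{Step 4.} & Write $\{p_2,p_3\}=\{q,q'\}$, where $q$ holds~$Y$.
Player $q'$ cuts $R$ into three intervals of equal value to her. In the
order $q,p_1,q'$, each player takes a favorite among those still
available.\\
\hline
\end{tabular}
\caption{The Selfridge--Conway protocol.}
\label{fig:three}
\end{figure}

\begin{lemma}[Selfridge and Conway]
\label{lem:three}
The protocol in Figure~\ref{fig:three} finds an envy-free division of $X$
with a constant number of queries.
\end{lemma}

\begin{proof}
Each of $q$ and $q'$ gets a piece she likes best among the three in
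Step~3, and again among the three in Step~4. By additivity, neither envies
anyone. In Step~3, both $p_1$ and $q'$ get one of the uncut thirds
$X_2,X_3$, and in Step~4, $p_1$ chooses before~$q'$. So $p_1$ does not
envy~$q'$. Nor does she envy~$q$, whose entire portion lies within the
third~$X_1$. Each step takes a constant number of queries.
\end{proof}

\subsection{The Protocol for Three or More Players}

Figure~\ref{fig:sequential} gives the general protocol, which we call the
\emph{sequential protocol}. It is started with $X=C$ and $s=n$. One pass
through Steps~2 and~3 is a \emph{round}.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{118mm}|}
\hline
\textbf{Input:} & An interval $X=[a,b]$ and $s\geq3$ players.\\
\textbf{Output:} & A division of $X$ among them.\\[1mm]
\textbf{Step 1.} & If $s=3$, divide $X$ as in Figure~\ref{fig:three} and
stop.\\
\textbf{Step 2.} & Each player $p_i$ marks a point $m_i\in X$ with
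$v_i([a,m_i])=v_i(X)/s$.\\
\textbf{Step 3.} & A player $p_j$ whose mark is leftmost leaves with
$C_j=[a,m_j]$.\\
\textbf{Step 4.} & The other $s-1$ players divide $[m_j,b]$
recursively.\\
\hline
\end{tabular}
\caption{The sequential protocol.}
\label{fig:sequential}
\end{figure}

\begin{theorem}
\label{thm:main}
For each $n\geq3$, the sequential protocol is finite bounded and
proportional, and its DGEF is at least $n(n+1)/2$. In particular, its DGEF
is at least $\lceil n^2/2\rceil+1$, and at least ten for $n=4$.
\end{theorem}

\begin{proof}
We show by induction on $s\geq3$ that the protocol divides any interval
$X$ proportionally among $s$ players, with at least $s(s+1)/2$
envy-free-relations. Lemma~\ref{lem:three} is the case $s=3$.

Let $s\geq4$ and put $u_i=v_i(X)/s$. Since $m_j$ is a leftmost mark,
\[
v_j(C_j)=u_j
\qquad\text{and}\qquad
v_i(C_j)\leq u_i\quad\text{for all } i.
\]
Each $p_i\neq p_j$ thus values the rest at $(s-1)u_i$ or more, and by
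induction receives at least~$u_i$. Hence the division is proportional, and
none of these $s-1$ players envies~$p_j$. To $p_j$, the other $s-1$
portions are together worth $(s-1)u_j$, so one of them is worth at most
$u_j$, and she does not envy its owner. This gives $s$ envy-free-relations
involving~$p_j$. By induction there are at least $(s-1)s/2$ among the
other players, for a total of at least $s(s+1)/2$.

A round with $s$ players takes $2s$ queries, so there are $O(n^2)$ queries
in all. Finally, $n(n+1)/2\geq (n^2+3)/2\geq\lceil n^2/2\rceil+1$ for
$n\geq3$.
\end{proof}

This completes the proof of the main theorem. Lindner and Rothe also
consider cheating players and \emph{strong fair} divisions, in which
everyone receives more than $1/n$. The sequential protocol has the
following counterparts of those results.

\begin{proposition}
\label{prop:further}
Consider the sequential protocol on an interval $X$ with $s\geq3$ players.
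\begin{enumerate}
\item A truthful player $p_i$ receives at least $v_i(X)/s$, however the
others mark and choose.
\item Let $s\geq4$ and let $v_i$ be positive. If $p_i$ makes a false mark
in Step~2, the others can play so that she receives less than $v_i(X)/s$.
\item Let $X=C$ and $s=n\geq4$. Suppose that the valuations are positive
and that only one player makes the leftmost mark of the first round.
Moving the first cut halfway to the next mark yields a strong fair
division with at least $n(n+1)/2$ envy-free-relations.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) In Lemma~\ref{lem:three}, the argument that a given player is not
envious uses only her own truthfulness. In a round, a truthful $p_i$
either leaves with $v_i(X)/s$ or continues with cake worth at least
$(s-1)v_i(X)/s$. Now use induction.

(2) Let the others all mark a point strictly between her true and her
false mark, and afterwards play as if their valuation were~$v_i$. If her
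false mark is too far left, she leaves with less than $v_i(X)/s$.
Otherwise she stays, and the rest $X'$ satisfies
$v_i(X')<(s-1)v_i(X)/s$. By~(1), each of the other $s-2$ portions of $X'$
is worth at least $v_i(X')/(s-1)$ to her. So her own is worth at most
$v_i(X')/(s-1)<v_i(X)/s$.

(3) The first portion is now worth more than $1/n$ to its owner and less
than $1/n$ to each of the others, who therefore also receive more than
$1/n$. The count in Theorem~\ref{thm:main} is unaffected.
\end{proof}

\section{The Exact DGEF of the Sequential and the Parallel Protocol}
\label{sec:exact}

The induction also handles the protocol of~\cite[Figure~3]{LR09}, which we
call the \emph{parallel protocol}. In this section all valuations are
positive.

While $s\geq5$ players share an interval $X=[a,b]$, that protocol performs
the following \emph{double round}, where again $u_i=v_i(X)/s$. Each $p_i$
marks an interval of value $u_i$ starting at~$a$, and a player $p_j$ with
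a shortest one receives it. Each $p_i$, including $p_j$, also marks an
interval of value $u_i$ ending at $r$, where initially $r=b$. As long as
the interval of $p_j$ is strictly the shortest, $r$ is moved to its left
endpoint and these marks are made again. Once a player $p_k\neq p_j$ has a
shortest interval, she receives it. Then $p_j$ and $p_k$ leave, and the
remaining cake is pushed together into one interval. For $s=4$ the protocol
performs the mirror image of a round of Figure~\ref{fig:sequential}, and
for $s=3$ it uses Selfridge--Conway.

\begin{theorem}
\label{thm:parallel}
For $n\geq3$ players with positive valuations, the parallel protocol is
finite bounded and proportional, and its DGEF is at least
$\lfloor n^2/2\rfloor+2$.
\end{theorem}

\begin{proof}
Let $f(s)=\lfloor s^2/2\rfloor+2$. As $f(3)=6$ and $f(4)=10$, the proof of
Theorem~\ref{thm:main} covers $s=3,4$. For $s\geq5$, split $X$ from left
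to right into intervals $J_1,\dots,J_s$, each worth $u_j$ to~$p_j$. Her
portion is~$J_1$. The search for $p_k$ visits $J_s,J_{s-1},\dots$ and
passes an interval only if each $p_i\neq p_j$ values it below~$u_i$. Such
a player values $J_1$ at most $u_i$, and hence some $J_t$ with $t\geq2$ at
least~$u_i$. So at most $s-2$ intervals are passed, all requested marks
exist, and the portion of $p_k$ is disjoint from~$J_1$.

Each of the two portions is worth at most $u_i$ to every $p_i$, with
equality for its owner. The remaining players value the rest at
$(s-2)u_i$ or more, so by induction they receive at least~$u_i$. The
division is thus proportional, and none of the $s$ players envies $p_j$
or~$p_k$. There are therefore at least $f(s-2)+2(s-1)=f(s)$
envy-free-relations.
\end{proof}

\begin{proposition}
\label{prop:tight}
Let $n\geq3$, and let ties between players be broken in favor of the
smallest eligible index. For each of Theorems~\ref{thm:main}
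and~\ref{thm:parallel}, there are positive valuations that attain its
bound. Hence the DGEF is exactly $n(n+1)/2$ for the sequential protocol
and exactly $\lfloor n^2/2\rfloor+2$ for the parallel protocol.
\end{proposition}

\begin{proof}
Fix one of the protocols, and first run it with every valuation equal to
length. The players served in rounds leave in the order of their indices,
no search for $p_k$ passes an interval, and nothing is trimmed in the
three-player stage. Each $p_i$ receives an interval $I_i$ of length $1/n$.

Now change the valuations of all but the last three players. Suppose that
$p_i$ left in a round with $s$ players and cake~$X$. Let $p_{i'}$ be the
other player who left if this was a double round, and any player who
stayed otherwise. Give $p_i$ the density
\[
\begin{cases}
1 & \text{on $I_i$ and outside $X$,}\\
1-(s-2)/n & \text{on $I_{i'}$,}\\
1+1/n & \text{on the other $s-2$ portions in $X$.}
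\end{cases}
\]
This density is positive, and $v_i(X)=s/n$ and $v_i(C)=1$ as before.

By induction on the rounds, the outcome does not change. Consider a round
with cake~$X$. For a player who stayed, we altered the density only inside
the cake of a later round, and we preserved the value of that cake. So her
marks are the same as before. A player who left still marks her own
interval. In a double round, her mark at the opposite end moves inward,
since her density on $I_{i'}$ is below~$1$. Thus the shortest intervals are
unchanged, and the tie-breaking rule gives them to the same players.

A player who leaves in a round with $s$ players now envies exactly $s-2$
of them. In a single round, $2(s-1)$ ordered pairs of the players present
involve the one who leaves, and at most $2(s-1)-(s-2)=s$ of them are
envy-free-relations. In a double round the corresponding number is
$(4s-6)-2(s-2)=2(s-1)$. The last three players contribute six. These are
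the numbers that were added up in the two theorems.
\end{proof}

Lindner and Rothe state $\lceil n^2/2\rceil+1$ as the DGEF of their
protocol for $n\geq5$~\cite[Theorem~4.9]{LR09}. By
Proposition~\ref{prop:tight}, this is exact for odd~$n$. For even
$n\geq6$ it is a valid guarantee but falls one short of the exact value:
The player who leaves in the four-player round contributes a relation that
they count only when $n=4$. Table~\ref{tab:values} lists the first values.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
Number of players & 3 & 4 & 5 & 6 & 7 & 8\\
\hline\hline
Guarantee stated in~\cite{LR09} & 6 & 10 & 14 & 19 & 26 & 33\\ \hline
DGEF of the parallel protocol & 6 & 10 & 14 & 20 & 26 & 34\\ \hline
DGEF of the sequential protocol & 6 & 10 & 15 & 21 & 28 & 36\\ \hline
\end{tabular}
\caption{Guaranteed numbers of envy-free-relations.}
\label{tab:values}
\end{table}

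\section{Related Work and Discussion}
\label{sec:discussion}

For $n=4$, the sequential protocol is the mirror image of the four-player
protocol in~\cite{LR09}, and our count agrees with the one given there.
The observation that a proportional share rules out envying everybody is
their Proposition~3.3. In their analysis of Last Diminisher, they apply it
only to the first player who leaves, and arrive at $2+n(n-1)/2$ relations
\cite[Lemma~5.1]{LR09}. If all marks are made at value $1/n$, a later
player can indeed get less than the average of what remains. With marks at
$v_i(X)/s$, however, the observation applies anew in every round. A double
round wastes it, because the one player whom $p_j$ does not envy may be
$p_k$, and that relation has already been counted.

The closest earlier bound comes from Brams, Jones, and
Klamler~\cite{BJK11}, who count envy in proportional procedures with $n-1$
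cuts. As noted in~\cite[Section~6]{LR09}, their work gives $n(n+1)/2-1$
envy-free-relations for Divide and Conquer followed by trades, which
Lindner and Rothe do not admit as part of a protocol. To our recollection,
Brams, Jones, and Klamler also give the equivalent total of
$(n-1)(n-2)/2$ envious pairs for the Dubins--Spanier procedure. This is
what our induction yields if it is continued down to a single player, and
we claim no priority for that count. It reaches the Lindner--Rothe bound
for $n\geq5$, but gives five and nine relations for $n=3$ and $n=4$, where
six and ten are required. Starting from Lemma~\ref{lem:three} covers all
cases at once.

The existence of a finite bounded protocol meeting the bound also follows
from any bounded envy-free protocol for $n$ players, since such a protocol
has DGEF $n(n-1)$. After the first one~\cite{AM16}, Ye and
Bai~\cite{YB26} obtained a single-exponential query bound and
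Aziz~\cite{Azi26} a polynomial one. The simplest proof of this kind that we
know is by Psomas~\cite{Pso26}. It combines five procedures, a progress
measure based on domination, a repair step for approximate envy, and a
compactness argument, and it uses $2^{O(n\log n)}$ queries. These papers
prove much more than Theorem~\ref{thm:main}, and none of their tools is
needed for it. Beyond the three-player case, which is part of the statement
itself, our proof uses only a leftmost mark and an average.

\section{Conclusions}
\label{sec:conclusions}

The theorem of Lindner and Rothe follows from an induction that removes
one player at a time and ends with Selfridge--Conway. The resulting
protocol uses $O(n^2)$ queries and has a DGEF of $n(n+1)/2$ for every
$n\geq3$. Serving two players at once turns out to lower the guarantee:
Two single rounds secure $2s-1$ relations, whereas a double round secures
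$2s-2$. A natural next question is how large a DGEF can be reached with
$O(n^2)$ queries.

\end{document}
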